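# Identifying Content and Style from Two Compression Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal summarization model of Chen et al., the style of a summary is the style of its document multiplied by a compression rate. We ask what this link identifies by itself, without confounder labels, topic guidance or differentiable decoders. Two rates always identify the core content. For independent style coordinates with positive analytic densities and a mode at zero, they also identify the style distributions, and we determine exactly which coordinates can be recovered. Attach to each coordinate the degrees occurring in the Taylor series of its log-density. All coordinates are identifiable if and only if they can be assigned distinct degrees. The key result is a Darmois–Skitovich theorem for homeomorphisms that commute with a dilation, in which Hall's marriage condition replaces "at most one Gaussian". When the condition fails, we construct entangled models that fit the data exactly at every rate.

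## 1 Introduction

Abstractive summarization keeps the main points of a document and changes how they are expressed. Chen et al. [4] describe this process by a structural causal model (SCM) with four latent factors: core content, side content, document style and summary style. Their model ties the last two together by multiplying the document style by the compression rate.

This link is absent from their identifiability proof. That proof inverts a matrix of parameter differences across values of a confounder, so it needs more confounder values than a factor has coordinates. The reported model has five values and 128 style coordinates. Yet of the three constraints in their ablation study, the style link is the one whose removal costs the most. It is therefore natural to ask: *can compression alone identify content and style?*

Two obstacles arise. First, style is now shared by the document and the summary, so content cannot be defined as their common part. Second, compression treats all style coordinates alike, so it gives no direct way to tell them apart.

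We give an exact answer for analytic priors with a mode at zero. Two rates separate content from style and determine the style up to a homeomorphism commuting with a dilation. These maps form an infinite-dimensional group, which contains all invertible bias-free ReLU networks. We then solve independent component analysis (ICA) over this group. A set of coordinates is an obstruction precisely when it has more members than its log-densities have Taylor degrees.

For instance, take densities proportional to $e^{-t^2}$, $e^{-t^4}$ and $e^{-t^2-t^4}$. A model with any two of them is identifiable. In a model with all three, no style coordinate is identifiable, although only one is Gaussian. Logistic and Student priors are identifiable in every dimension.

## 2 Related Work

**Content and Style.** The guarantee in [4] builds on identifiable variational auto-encoders [9], which need a number of environments growing with the latent dimension. Multi-view results recover shared blocks of variables [17, 20]. Individual style variables can be separated by transformations that affect them selectively [6]. Our transformation acts identically on all of them.

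**Known Mechanisms.** Ahuja et al. [1] show that a known latent mechanism identifies a representation up to the maps commuting with it. Step 1 of our proof is an instance of their principle. Their theorem on identification up to offsets assumes analytic maps, distinct eigenvalues and more offsets than dimensions. A dilation has one eigenvalue and no offset. We determine what independence adds in this case.

**Restricted Mixing Functions.** Linear ICA is identifiable with at most one Gaussian source [5], while unrestricted nonlinear ICA is not identifiable [7]. Positive results cover conformal maps [3], piecewise affine maps with Gaussian mixture priors [10, 18], and volume-preserving maps with observed classes [19]. Manring and Huang [12] treat analytic maps, using kinks of the source densities to locate coordinate hyperplanes. We also locate these hyperplanes, but our densities have no kinks and our maps are only continuous. In statistics, James [8] characterized laws through the independence of a homogeneous size variable and a shape vector. We know of no earlier identifiability criterion for general homogeneous mixing.

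## 3 A Causal View on Compression

We first state the causal relationships, then formalize the model, and finally give the identifiability results.

### 3.1 Causal Relationships

Write $c$, $s$ and $z$ for the core content, side content and document style, called $l_{cc}$, $l_{sc}$ and $l_{ds}$ in [4].

**(1) Generating the document.** The document $x$ depends on $c$, $s$ and $z$.

**(2) Compressing the style.** The summary $y$ depends on $c$ and on the summary style $rz$. The rate $r\in(0,1)$ is recorded and is chosen independently of the latent factors, as in controlled generation.

**(3) Removing other guidance.** We use a single value of the confounder and no topic observations.

### 3.2 Structural Causal Model

Call a product density $p(z)=\prod_{i=1}^m p_i(z_i)$ *admissible* if every $p_i$ is positive and real analytic on $\mathbb R$ and has a local maximum at $0$. A model $\Theta$ generates

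$$x=f(c,s,z),\qquad y=g(c,rz)$$

under the following assumptions:

- The pair $(c,s)$ has full support in a Euclidean space.
- The style $z\in\mathbb R^m$ is independent of $(c,s)$ and has an admissible density $p$.
- The decoders $f,g$ are continuous, injective and proper maps into Euclidean spaces.

Independent additive noise with a known, nowhere vanishing characteristic function can be removed by deconvolution [4, 9], so we omit it.

A second model $\tilde\Theta$, whose latent dimensions may differ, *fits at rate $r$* if it gives the same law of $(x,y)$. Then $f$ and $\tilde f$ have the same image, and the *learned factors* are $(\tilde c,\tilde s,\tilde z)=\tilde f^{-1}(f(c,s,z))$.

### 3.3 Identifiability Analysis

Expand each log-density at zero:

$$\phi_i(t)=\log\frac{p_i(t)}{p_i(0)}=\sum_{k\ge1}a_{ik}t^k .$$

Put $K_i=\{k:a_{ik}\ne0\}$ and $K(I)=\bigcup_{i\in I}K_i$. A set $I$ of coordinates is *matched* to a set $D$ of degrees if some bijection $I\to D$ sends each $i$ into $K_i$.

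**Definition 3.1 (Crowded Set).** The *deficiency* of $I\subseteq[m]$ is $\Delta(I)=|I|-|K(I)|$, which may be $-\infty$. The *crowded set* $T$ is an inclusion-minimal maximizer of $\Delta$.

The next theorem implies that $T$ is unique. It is empty exactly when Hall's condition holds:

$$|K(I)|\ge|I|\quad\text{for all }I\subseteq[m].\tag{1}$$

**Theorem 3.2 (Identifiability from Two Rates).** *If $\tilde\Theta$ fits at two distinct rates, then:*

1. *$\tilde c=\Phi(c)$ for a homeomorphism $\Phi$.*
2. *The two style priors have the same dimension and agree up to permutation and nonzero scaling of the coordinates.*
3. *For every $i\notin T$, some coordinate of $\tilde z$ is a nonzero constant multiple of $z_i$.*

*Conversely, for every $i\in T$ there is a model with the same latent law that fits at all rates, in which no coordinate of $\tilde z$ is a function of $z_i$ alone.*

The main work is the following statement about ICA.

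**Theorem 3.3 (Darmois–Skitovich under Dilation).** *Let $p,q$ be admissible densities on $\mathbb R^m$, and let $0<\rho<1$. Suppose a homeomorphism $h$ of $\mathbb R^m$ carries $p$ to $q$ and satisfies $h(\rho z)=\rho h(z)$. Then some scaled permutation carries $p$ to $q$. Moreover, for each $i$ outside the crowded set of $p$, some coordinate of $h(z)$ is a nonzero constant multiple of $z_i$.*

For non-polynomial log-densities, the location of the modes is irrelevant.

**Proposition 3.4.** *Suppose no $\log p_i$ is a polynomial. Then $h$ in Theorem 3.3 is a scaled permutation, even if the local maximum assumption is dropped for both $p$ and $q$.*

**Discussion.** (1) The learned style prior need not be known in advance, and the number of rates does not grow with $m$. (2) The style distributions are identified even when the coordinates are not. (3) Together with Section 4.1, Theorem 3.3 shows that ICA with admissible sources and positively homogeneous mixing homeomorphisms is identifiable exactly under condition (1). No auxiliary variable is involved.

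Section 4 proves the converse in Theorem 3.2. Section 5 proves the remaining statements.

## 4 Entangled Models with a Perfect Fit

Throughout, write

$$P_k^I(z)=\sum_{i\in I}a_{ik}z_i^k,\qquad P_k=P_k^{[m]}.$$

We use two facts about matchings.

**(F1)** If all subsets of $I$ have deficiency at most $\delta\ge0$, then some $|I|-\delta$ members of $I$ can be matched. This is the defect form of Hall's theorem [11].

**(F2)** If $I$ is matched to $D$, then $\det(\partial P_k/\partial z_i)_{k\in D,\,i\in I}$ is a nonzero polynomial. Indeed, distinct bijections contribute distinct monomials.

### 4.1 Model Construction

We move the style along a divergence-free flow, a familiar source of spurious ICA solutions [3]. The vector field is of the type introduced by Nambu [13].

Fix $i\in T$. By minimality, every subset of $T\setminus\{i\}$ has deficiency at most $\Delta(T)-1$. By (F1), some $B\subseteq T\setminus\{i\}$ is matched to all of $K(T)$. Put $C=B\cup\{i\}$, and define a polynomial vector field $V$ on $\mathbb R^C$ by

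$$V\cdot\xi=\det\big((\nabla P_k^C)_{k\in K(T)},\,\xi\big).$$

This field annihilates every $P_k^C$, and its divergence vanishes by equality of mixed partial derivatives. It is homogeneous of some degree $e$, and $V_i\not\equiv0$ by (F2).

Let $\ell$ be the product of the degrees in $K(T)$, and set

$$\omega=\Big(\sum_{k\in K(T)}(P_k^C)^{2\ell/k}\Big)^{1/(2\ell)},\qquad X=\omega^{1-e}V,\qquad X(0)=0.$$

For $j\in C$ the function $\phi_j$ is a polynomial, so $\sum_{j\in C}\phi_j(tz_j)=\sum_kt^kP_k^C(z)$. This is negative for $z_C\ne0$ and small $t>0$. Hence $\omega>0$ off the origin.

Thus $X$ is smooth off the origin and positively homogeneous of degree one, so it is Lipschitz. It is divergence-free because $V\cdot\nabla\omega=0$. Let $h^\tau$ be its flow, extended by the identity on the other coordinates. This flow is bi-Lipschitz and positively homogeneous. It preserves volume and every $P_k^C$, and therefore preserves $p$.

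Keep the latent law and define

$$\tilde f(c,s,w)=f(c,s,h^{-\tau}(w)),\qquad \tilde g(c,w)=g(c,h^{-\tau}(w)).$$

With $\tilde z=h^\tau(z)$, this model produces the same pair $(x,y)$ at every rate.

Take $\tau>0$ small, and let $e_j$ be the coordinate vectors. For $j\ne i$ we have $h_j^\tau(e_j)\ne0=h_j^\tau(0)$, so $h_j^\tau$ is not a function of $z_i$. If $h_i^\tau$ were a function of $z_i$, it would be linear on each half-line, with positive slopes. Preservation of $p_i$ would force both slopes to be $1$. For small $\tau$ this contradicts $X_i\not\equiv0$. The converse in Theorem 3.2 follows. ∎

### 4.2 Smooth Decoders

If $h$ is differentiable at zero, then $h(z)=\lim_n\rho^{-n}h(\rho^nz)$ is linear and classical ICA applies. One might therefore hope to avoid condition (1) by using smooth decoders. However, an identifiable class can approximate spurious solutions, as emphasized in [12]. The crowded set determines exactly when this happens here.

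**Corollary 4.1 (Approximate Fits).** *Let $f,g$ be smooth and bi-Lipschitz. Consider sequences of models with the true latent law and smooth, uniformly bi-Lipschitz decoders, whose observation laws converge weakly to the true ones at two rates. Every such sequence has a locally uniformly convergent subsequence of decoders. All possible limits recover $z_i$ up to scale if and only if $i\notin T$.*

*Proof.* Tightness and the Lipschitz bound keep the decoders bounded at the origin, so the Arzelà–Ascoli theorem applies. Every limit is bi-Lipschitz and fits exactly. Theorem 3.2 then covers $i\notin T$.

For $i\in T$, take a smooth $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $X_\varepsilon=\chi(\omega/\varepsilon)X$. These fields are smooth, and they are uniformly Lipschitz because $X_\varepsilon(z)=\varepsilon X_1(z/\varepsilon)$. Their flows preserve $\omega$ and agree with $h^\tau$ where $\omega\ge\varepsilon$.

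The resulting decoders converge uniformly to those of Section 4.1. Their outputs differ only when $\omega(z_C)<\varepsilon/r$, so the observation laws converge even in total variation. ∎

## 5 Proof

The proof has five steps: *Reducing*, *Expanding*, *Matching*, *Separating* and *Identifying*. The first reduces Theorem 3.2 to Theorem 3.3. We need three more standard facts. Let $R:\mathbb R^n\to\mathbb R^n$ be a polynomial map whose Jacobian determinant is not identically zero.

**(F3)** The fibres of $R$ through a dense set of points have bounded finite size. This follows from the theorems of Sard and Bézout. Consequently, a homeomorphism $h$ with $R\circ h=R$ has finite order.

**(F4)** If $h$ is continuous and $R'\circ h=R$ for a polynomial map $R':\mathbb R^n\to\mathbb R^n$, then $h$ is semialgebraic. To see this, consider the dense semialgebraic set of $z$ for which $R(z)$ is a regular value of $R'$. Decompose it into finitely many connected cells, over each of which $\{w:R'(w)=R(z)\}$ consists of finitely many disjoint continuous semialgebraic branches [2]. On each cell $h$ follows one branch, and we take the closure of the graph. In particular, $h$ is analytic on a dense open set, and so is its restriction to any hyperplane [2].

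**(F5)** A homeomorphism of $\mathbb R^n$ of finite order that fixes a nonempty open set pointwise is the identity. This is Newman's theorem [15].

### (1) Reducing

At rate $r$, the support of $(x,y)$ is the image of $(c,s,z)\mapsto(f(c,s,z),g(c,rz))$. Hence $\Psi=\tilde g^{-1}\circ g$ is a homeomorphism, and at both rates $r_1>r_2$,

$$\Psi(c,rz)=(\tilde c,r\tilde z)\quad\text{for all }(c,s,z).$$

Thus $(\tilde c,\tilde z)=(A(c,z),H(c,z))$ is a homeomorphic function of $(c,z)$.

Put $\rho=r_2/r_1$. Evaluating $\Psi(c,r_2z)=\Psi(c,r_1\rho z)$ in two ways gives

$$A(c,\rho z)=A(c,z),\qquad H(c,\rho z)=\rho H(c,z).$$

Iterating the first identity yields $A(c,z)=A(c,0)=:\Phi(c)$. Exchanging the models shows that the inverse map has the same form. So $\Phi$ and every $H(c,\cdot)$ are homeomorphisms, and the style dimensions agree.

Let $q$ be the learned style density. Both $z$ and $\tilde z$ are independent of $c$, so $H(c,\cdot)$ carries $p$ to $q$ for almost every $c$. Continuity and full support extend this to every $c$.

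Now apply Theorem 3.3. For $i\notin T$ it gives $H_j(c,z)=\lambda z_i$, where $j$ and $\lambda$ may depend on $c$. The pair $(j,\lambda)$ is unique because $H(c,\cdot)$ is onto. It ranges over a finite set, since $p_i$ and $q_j$ determine $|\lambda|$. Each value is taken on a closed set of $c$, so connectedness makes it constant. It remains to prove Theorem 3.3.

### (2) Expanding

Clearly $h(0)=0$. For a bounded Borel set $E$ we have $\int_{\rho^nE}p=\int_{\rho^nh(E)}q$. Dividing by $\rho^{nm}$ and letting $n\to\infty$ gives

$$\operatorname{vol}h(E)=\kappa\operatorname{vol}E,\qquad \kappa=p(0)/q(0).\tag{2}$$

Hence $p=\kappa\,q\circ h$ almost everywhere, and everywhere by continuity.

Write $\psi_j=\log(q_j/q_j(0))$, with Taylor coefficients $b_{jk}$, and put $Q_k(w)=\sum_jb_{jk}w_j^k$. For fixed $z$, the analytic functions $\sum_i\phi_i(tz_i)$ and $\sum_j\psi_j(th_j(z))$ agree at every $t=\rho^n$. They are therefore equal, and

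$$Q_k\circ h=P_k\quad\text{for all }k.\tag{3}$$

This step has not used the local maxima.

### (3) Matching

This step shows that the priors agree up to a scaled permutation. We first show that certain cumulants do not vanish.

**Lemma 5.1.** *Let $k\ge2$ be even, and let $W$ have density proportional to $e^{-t^k}$. For a list $A=(l_1,\dots,l_n)$ of integers greater than $k$, put $\|A\|=\sum_jl_j$. Let $C_k(A)$ be the joint cumulant of $W^{l_1},\dots,W^{l_n}$. There is $n_0(k)$ such that $C_k(A)>0$ whenever $n\ge n_0(k)$ and $\|A\|$ is even.*

*Proof.* Put $\beta=1/k$ and $\mu(A)=\mathbb E|W|^{\|A\|}=\Gamma(\beta+\beta\|A\|)/\Gamma(\beta)$. The function $\Lambda(t)=(\log\Gamma)''(t)=\sum_{j\ge0}(t+j)^{-2}$ satisfies $\Lambda(t)\ge1/t$ and $\Lambda(1+t)\le1/(t+\frac12)$ for $t>0$. For a sublist $B$ of length $j$ we have $\beta\|B\|\ge(1+\beta)j$. Therefore

$$
\begin{aligned}
\log\frac{\mu(A)}{\mu(B)\mu(A\setminus B)}
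&=\int_0^{\beta\|B\|}\!\!\int_0^{\beta\|A\setminus B\|}\Lambda(\beta+\xi+\eta)\,d\xi\,d\eta\\
&\ge(1+\beta)\int_0^j\!\int_0^{n-j}\frac{d\xi\,d\eta}{\frac1{k+1}+\xi+\eta}\\
&\ge(1+\beta)\int_0^j\!\int_0^{n-j}\Lambda(1+\xi+\eta)\,d\xi\,d\eta
=(1+\beta)\log\binom nj .
\end{aligned}
$$

Summing over proper nonempty sublists gives

$$\sum_B\mu(B)\mu(A\setminus B)\le\epsilon_n\mu(A),\qquad \epsilon_n=\sum_{j=1}^{n-1}\binom nj^{-1/k}.$$

Here $\epsilon_n\to0$. The terms with $2k\le j\le n-2k$ total $O(1/n)$, and the boundedly many others tend to zero.

Let $M_n$ be the supremum of $|C_k(A)|/\mu(A)$ over lists of length at most $n$, so that $M_1\le1$. We have $\mathbb EW^{\|A\|}=\sum_BC_k(B)\,\mathbb EW^{\|A\setminus B\|}$, summed over the sublists containing the first entry. Hence

$$|C_k(A)-\mathbb EW^{\|A\|}|\le M_{n-1}\epsilon_n\mu(A).$$

It follows that $M_n\le\max(M_{n-1},1+\epsilon_nM_{n-1})$, so $M_n$ is bounded. Consequently $C_k(A)/\mu(A)\to1$ as $n\to\infty$, uniformly over lists with even sum. ∎

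By admissibility, $k_i=\min K_i$ is even and $a_{ik_i}<0$. Rescale the coordinates so that $a_{ik_i}=-1$. Do the same for $q$, whose lowest degrees we call $\tilde k_j$.

Fix $N$ greater than all these degrees. For $\theta=(\theta_2,\dots,\theta_N)$ put

$$F_i(t)=\sum_{k\le N}\theta_ka_{ik}t^k,\qquad G_j(t)=\sum_{k\le N}\theta_kb_{jk}t^k.\tag{4}$$

For now take all $\theta_k>0$. Each of these polynomials then has a strict local maximum at zero. By (2) and (3), for small $\delta>0$ there is $\epsilon>0$ such that, as $\lambda\to\infty$,

$$\kappa\prod_i\int_{-\delta}^\delta e^{\lambda F_i}=\prod_j\int_{-\delta}^\delta e^{\lambda G_j}+O(e^{-\epsilon\lambda}).\tag{5}$$

The error comes from replacing the image of a small cube under $h$ by a cube.

Apply Laplace's method [16] to one factor. With $k=k_i$, substitute $t=(\lambda\theta_k)^{-1/k}w$, expand the higher-order terms and integrate termwise. Taking logarithms turns moments into cumulants and gives the asymptotic series

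$$\log\int_{-\delta}^\delta e^{\lambda F_i}\sim\text{const}-\frac{\log(\lambda\theta_k)}k+\sum_A\frac{C_k(A)}{A!}\,a_i^A\,\theta^A\,\theta_k^{-\|A\|/k}\lambda^{|A|-\|A\|/k}.$$

Here $A$ runs over nonempty multisets in $\{k+1,\dots,N\}$, and $A!$ is the product of the factorials of its multiplicities. Also $a_i^A=\prod_{l\in A}a_{il}$ and $\theta^A=\prod_{l\in A}\theta_l$. Each power of $\lambda$ receives finitely many terms.

Compare the logarithms of the two sides of (5) as functions of $\theta$. The coefficient of $\log\theta_k$ shows that equally many $k_i$ and $\tilde k_j$ equal $k$. The monomials $\theta^A\theta_k^{-\|A\|/k}$ are distinct for distinct $(k,A)$, since the only negative exponent identifies $k$. They are thus linearly independent. By Lemma 5.1,

$$\sum_{k_i=k}a_i^A=\sum_{\tilde k_j=k}b_j^A\quad\text{whenever $|A|$ is large and $\|A\|$ is even.}$$

For fixed $k$, form a signed measure on $\mathbb R^{N-k}$. For each $i$ with $k_i=k$, place unit masses at $(a_{il})_{k<l\le N}$ and at $((-1)^la_{il})_{k<l\le N}$. Subtract the corresponding masses for $q$.

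This measure annihilates every monomial of large degree, so polynomial interpolation shows that it vanishes off the origin. Its total mass is zero, so it vanishes entirely. Hence a signed permutation matches the Taylor coefficients of $p$ and $q$ through degree $N$. One signed permutation works for infinitely many $N$, and by analyticity it carries $p$ to $q$.

### (4) Separating

We may now assume $q=p$, still with $a_{ik_i}=-1$. Call a homeomorphism a *symmetry* if it preserves $p$ and commutes with multiplication by $\rho$. By Step 2, a symmetry preserves volume and every $P_k$.

**Lemma 5.2.** *Let $h$ be a symmetry. Suppose $I$ is matched to $D$ and $P_k^I\circ h=P_k^I$ for all $k\in D$. Then $h_I$ depends only on $z_I$ and is a symmetry of $\prod_{i\in I}p_i$.*

*Proof.* By (F2) and (F3), for a dense set of $z_I$, the continuous map $z_{I^c}\mapsto h_I(z)$ takes finitely many values. It is then constant. By continuity this holds for every $z_I$. The same argument applies to $h^{-1}$, so $h_I$ is a homeomorphism. It commutes with the dilation and preserves the marginal law. ∎

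Let $U$ be any maximizer of $\Delta$. For $I\subseteq U^c$, the inequality $\Delta(U\cup I)\le\Delta(U)$ says that $|K(I)\setminus K(U)|\ge|I|$. By Hall's theorem, $U^c$ is matched to degrees outside $K(U)$. For these degrees $P_k=P_k^{U^c}$, so Lemma 5.2 applies to $U^c$.

Taking $U=T$ reduces Theorem 3.3 to the following claim.

**Claim.** *Under condition (1), every symmetry is a signed permutation.*

We use induction on $m$. For $m=1$, a homeomorphism that preserves length and fixes zero is $\pm\mathrm{id}$.

Suppose some proper nonempty $U$ has $\Delta(U)=0$. It is a maximizer, so $h_{U^c}$ is a symmetry and preserves every $P_k^{U^c}$. By subtraction, $h$ preserves every $P_k^U$, so Lemma 5.2 also applies to $U$. Induction finishes both blocks.

It remains to treat $m\ge2$ when

$$|K(I)|\ge|I|+1\quad\text{for every proper nonempty }I.\tag{6}$$

### (5) Identifying

Each $K_i$ now has at least two elements. It is not $\{2,3\}$, since the exponential of a cubic is not integrable. Choose $N$ so that (1) and (6) hold using only degrees at most $N$, and so that every $K_i$ meets $[4,N]$.

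Put $\gamma_i(t)=(a_{ik}t^k)_{2\le k\le N}$, so that $F_i=\theta\cdot\gamma_i$ in (4). From here on, $\theta$ may have any signs.

Let $Z=\{z:\prod_iz_i=0\}$. We first prove that $h(Z)\subseteq Z$. Otherwise, after relabeling, there is a nonempty open set $O$ in the hyperplane $\{z_1=0\}$ on which $z_2,\dots,z_m$ and all $h_j$ are nonzero.

**(a) The map is analytic across a piece of $O$.** By (F2) and (F4), we may shrink $O$ so that $h|_O$ is analytic. Let $v:\mathbb R^m\to\mathbb R^{m-1}$ consist of the $P_k$ whose degrees are matched to $2,\dots,m$. By (F2), we may also assume that $v|_O$ is an analytic chart. Since $v\circ h=v$, the image $h(O)$ is locally an analytic hypersurface on which $v$ is a chart.

Near a point of either hypersurface, complete $v$ to a chart by an analytic function $\sigma$ vanishing on that hypersurface. If volume is $J(v,\sigma)\,dv\,d\sigma$, replace $\sigma$ by $\int_0^\sigma J(v,t)\,dt$. Volume is then $dv\,d\sigma$ in both charts, and

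$$h(v,\sigma)=(v,\eta(v,\sigma)),\qquad \eta(v,0)=0.$$

The function $\eta(v,\cdot)$ is continuous and injective. Comparing the volumes of $E\times[0,\sigma]$ and its image, for arbitrary Borel $E$, gives $|\eta(v,\sigma)|=|\sigma|$. Thus $\eta=\pm\sigma$ with a fixed sign.

After shrinking $O$, the map $h$ is therefore analytic in a neighborhood of $O$ in $\mathbb R^m$, with $\det Dh=\pm1$.

**(b) An open set of $\theta$ has critical points in $O$.** Fix $i\ge2$. By (6), the coordinates $2,\dots,m$, with $i$ listed twice, can be matched to $m$ degrees. Take the minor of

$$\big(\gamma_2'(z_2),\dots,\gamma_m'(z_m),\gamma_i''(z_i)\big)$$

on those degrees, and expand it along the two columns belonging to $i$. A pair of degrees $k\ne l$ contributes the factor $\pm kl(l-k)a_{ik}a_{il}z_i^{k+l-3}$. Different assignments to the other columns give different monomials. Hence the minor is a nonzero polynomial.

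Choose $z^0\in O$ at which these minors are nonzero for all $i\ge2$. A generic $\theta^0$ orthogonal to $\gamma_2'(z_2^0),\dots,\gamma_m'(z_m^0)$ then satisfies $F_i'(z_i^0)=0$ and $F_i''(z_i^0)\ne0$ for all $i\ge2$. Also $F_1'(0)=0$ for every $\theta$. By the implicit function theorem, $F(z)=\sum_iF_i(z_i)$ has a critical point $z(\theta)\in O$ depending analytically on $\theta$ near $\theta^0$.

Since $F\circ h=F$, the point $w(\theta)=h(z(\theta))$ is also critical. The two Hessians are congruent through $Dh$, so their determinants agree:

$$F_1''(0)\prod_{i\ge2}F_i''(z_i(\theta))=\prod_{i\ge1}F_i''(w_i(\theta)).\tag{7}$$

**(c) Taking field norms gives a contradiction.** The polynomial $R_i(\theta,t)=t^{1-k_i}F_i'(t)$ has degree one in $\theta_{k_i}$, with a nonzero constant coefficient. It is therefore irreducible in $\mathbb R[\theta,t]$. Its degree $d_i$ in $t$ is positive, so by Gauss's lemma it is irreducible over $\mathbb R(\theta)$.

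The germs $z_i(\theta)$ for $i\ge2$ and $w_i(\theta)$ for $i\ge1$ are nonzero, so they are roots of the corresponding $R_i$. Inside the field of meromorphic germs at $\theta^0$, they generate an extension of $\mathbb R(\theta)$ of finite degree $n$. For any root $\zeta$ of $R_i$ in this extension,

$$\operatorname{Norm}F_i''(\zeta)=\Big(\prod_{R_i(\theta,t)=0}F_i''(t)\Big)^{n/d_i}.$$

This does not depend on $\zeta$, and it is nonzero for $i\ge2$ by (b). Taking norms in (7) and cancelling gives

$$F_1''(0)^n=\Big(\prod_{R_1(\theta,t)=0}F_1''(t)\Big)^{n/d_1}.\tag{8}$$

Put $k=k_1$ and $l=\max(K_1\cap[2,N])$. Equation (8) is an identity of rational functions of $\theta$. It holds whenever $\theta_l\ne0$, with the product taken over complex roots.

Specialize to $F_1(t)=At^k+Bt^l$ with $AB\ne0$. At each nonzero critical point,

$$F_1''(t)=-k(l-k)At^{k-2}\ne0.$$

So (8) forces $F_1''(0)\ne0$, which means $k=2$. In absolute value it then reads $|2A|^n=|2A(l-2)|^n$. This gives $l=3$, contradicting $l\ge4$.

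Thus $h(Z)\subseteq Z$. The same holds for $h^{-1}$, so $h(Z)=Z$.

**(d) The hyperplanes determine the map.** The map $h$ permutes the open orthants. It therefore permutes the closed orthants and their intersections, which we call *faces*. In particular it permutes the half-axes, the minimal nonzero faces. Opposite half-axes remain opposite, since they are the pairs lying in no common closed orthant.

Suppose $h(te_i)=t'e_j$ with $t\ne0$. Then $a_{ik}t^k=a_{jk}t'^k$ for all $k$, and the lowest degree gives $|t'|=|t|$. Hence $h$ agrees on the axes with a signed permutation $M$, and $P_k\circ M=P_k$ for all $k$.

The map $M^{-1}h$ has finite order by (F3). It fixes the axes pointwise and maps every face to itself. Suppose it fixes the relative boundary of a face pointwise. Extend its restriction to that face by the identity on the rest of the face's linear span. This is a homeomorphism of finite order fixing an open set, so it is the identity by (F5). Induction on the dimension of the faces gives $h=M$.

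This proves the Claim, and with it Theorems 3.3 and 3.2. ∎

**Proof of Proposition 3.4.** Equation (3) still holds, and so does (1), since every $K_i$ is infinite. By (F4), there is a ball on which the $2m$ functions $z_i,h_j$ are analytic and nowhere zero. Choose representatives $\chi_1,\dots,\chi_n$ of their proportionality classes.

The powers $\chi_1^k,\dots,\chi_n^k$ are linearly independent for all large $k$, as is classical for polynomials [14]. Indeed, choose a point $z$ and a direction $\xi$ for which the numbers $\nu_a=\partial_\xi\log|\chi_a|(z)$ are distinct. Then

$$\big(\chi_a(z+t\xi/k)/\chi_a(z)\big)^k\longrightarrow e^{\nu_at}.$$

At $t=0,\dots,n-1$, these limits form a nonsingular Vandermonde matrix.

If $z_i$ were proportional to no $h_j$, then (3) would force $a_{ik}=0$ for all large $k$. This is excluded, so $h$ equals a scaled permutation $M$ on the ball. The polynomial identities $Q_k\circ M=P_k$ then hold everywhere, so $M^{-1}h$ preserves every $P_k$. By (F3) and (F5), it is the identity. ∎

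## 6 Consequences for the Choice of Prior

We close with three questions about applying the criterion.

**(RQ1) Which identically distributed priors work?** If all coordinates share the degree set $K$, then all are identifiable when $m\le|K|$, and none is identifiable when $m>|K|$.

| Density of one coordinate, up to a constant | Identifiable dimensions |
|---|---|
| $e^{-t^2/2}$, the prior implemented in [4] | $m=1$ |
| $e^{-t^4}$ | $m=1$ |
| $e^{-t^2-t^4-\dots-t^{2n}}$ | $m\le n$ |
| Logistic, Student or hyperbolic secant | all $m$ |

Topic observations cannot repair the failures, because the construction in Section 4.1 leaves both content factors unchanged.

**(RQ2) Would one rate suffice?** It would not when $m\ge2$. Transform each style coordinate to a standard Gaussian, apply a generic rotation, and transform back [7]. The resulting homeomorphism $h$ preserves $p$ and mixes the coordinates. The decoders $\tilde f(c,s,w)=f(c,s,h^{-1}(w))$ and $\tilde g(c,w)=g(c,rh^{-1}(w/r))$ fit at the single rate $r$.

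**(RQ3) Can the mode assumption be dropped?** It can for non-polynomial log-densities, by Proposition 3.4, but not in general. Two unit-variance Gaussians with nonzero means have $K_1=K_2=\{1,2\}$ and satisfy (1). Every rotation nevertheless keeps them independent.

## 7 Conclusion

We have shown that two compression rates identify the core content, the style distributions, and exactly those style coordinates outside the crowded set. The same criterion settles ICA with admissible sources under continuous homogeneous mixing. It also determines which coordinates survive in limits of approximate fits by smooth decoders.

The results concern population laws and assume an exact style link with an independently chosen rate. They give no finite-sample bounds and do not identify the side content. The exact criterion when some log-densities are polynomials and the modes are unrestricted remains open.
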